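\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\dm}{d_{\min}}

\title{Undecidability of Morphological Distance Tables between Regions of the Plane: Applications to Spatial Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum distance and the Hausdorff distance between two regions can both be expressed by morphological dilation. We ask which tables of these two distances are realized by $n$ regions. In arbitrary metric spaces, two triangle inequalities give the answer. They also guarantee a realization in the plane with distortion $O(n)$. We prove that no algorithm does better when regions may be unbounded: for every computable $f(n)=o(n)$, tables realized exactly in the plane cannot be effectively separated from tables having no planar realization with distortion $f(n)$. The proof shows that, in every normed plane and for all $\beta>\alpha>0$, satisfiability is undecidable for conjunctions of the two relations $d_H\le\alpha$ and $\dm\ge\beta$. For bounded regions, and for finite sets, we prove that exact realizability is undecidable in every Euclidean space of dimension at least two, and in the digital plane with the $3\times3$ structuring element.
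\end{abstract}

\noindent{\small{\bf Keywords:} Mathematical morphology, dilation, Hausdorff distance, distance geometry, tilings, undecidability, spatial reasoning.}

\section{Introduction}

A spatial scene is often described by listing the relations that hold between its regions, two at a time. The first reasoning task is then to decide whether some scene fits the description. For metric information, mathematical morphology supplies two basic relations. Extending~\cite{Bloch}, Aiguier and Bloch~\cite[Section~5.2]{AB} derive a metric from a structuring element, and express bounds on the minimum distance $\dm$ and on the Hausdorff distance $d_H$ by iterated dilations. They list complexity and tractability among their perspectives. Here we ask the inverse question raised by their pair of distances: \emph{given the values of $\dm$ and $d_H$ for all pairs among $n$ unknown regions, can one tell whether such regions exist?}

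For points, this is classical distance geometry. By a theorem of Menger, isometric embeddability in the Euclidean plane can be checked five points at a time. Approximating the least distortion is harder. Matou\v sek and Sidiropoulos~\cite{MS} proved it NP-hard in the plane within a factor $n^{1/34-\varepsilon}$, but it remains decidable by Tarski's theorem~\cite{Tarski}. Undecidability has recently been obtained when the ambient space ranges over all CAT(0) spaces~\cite{CAT}. Families of regions with $\dm=d_H$ occur as fibres of submetries, and were studied in Hilbert space in~\cite{LPZ}.

On the logical side, modal languages with distance operators~\cite{KSSWZ} can be undecidable over the plane~\cite{WZ}, as can languages with connectedness predicates~\cite{KNPZ}. These languages have Boolean operations on regions, so they can say directly that a place carries one tile \emph{or} another. A table of distances has no such disjunction. Closest to our setting are the logics of buffered geometries of Du and Alechina, whose atoms are binary relations between named regions. They are NP-complete over metric spaces~\cite{DA16}, and not finitely axiomatizable over the Euclidean plane~\cite{DA19}. To our knowledge, their decidability over the plane had not been settled.

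We show that the geometry of the plane supplies the missing disjunction, even when distances are known very inaccurately. If regions may be unbounded, no algorithm approximates the least planar distortion of a table within a computable factor $o(n)$ (Theorem~\ref{thm:approx}). This order is optimal, since every table that is realized in some metric space has planar distortion $O(n)$. For bounded regions, a different construction shows that the exact problem is undecidable (Theorem~\ref{thm:bounded}).

Section~\ref{sec:prelim} fixes the definitions and treats arbitrary metric spaces. Section~\ref{sec:planar} encodes tilings by two distance relations in planar spaces. Section~\ref{sec:bounded} deals with bounded regions. Section~\ref{sec:appl} draws the consequences for qualitative spatial reasoning.

\section{Distances between regions}\label{sec:prelim}

\subsection{Dilations and distances}

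A \emph{region} of a metric space $(S,d)$ is any non-empty subset. We write
\[
\dm(X,Y)=\inf_{x\in X}d(x,Y),\qquad
d_H(X,Y)=\max\Big(\sup_{x\in X}d(x,Y),\ \sup_{y\in Y}d(y,X)\Big).
\]
Suppose that $d$ is the path distance of a reflexive and symmetric structuring element with dilation $D$. Then, as in~\cite{AB}, for every integer $i\ge0$,
\begin{equation}\label{eq:dil}
\begin{aligned}
d_H(X,Y)\le i&\iff X\subseteq D^i(Y)\text{ and }Y\subseteq D^i(X),\\
\dm(X,Y)>i&\iff D^i(X)\cap Y=\emptyset.
\end{aligned}
\end{equation}
A \emph{digital plane} is $\Z^2$ with the distance given by a finite symmetric structuring element that contains $0$ and generates $\Z^2$. The $3\times3$ square gives the \emph{chessboard plane} $(\Z^2,\|\cdot\|_\infty)$.

\subsection{Tables and networks}

\begin{definition}[Table]
A {\bf table} of size $n$ is a pair $(m,h)$ of symmetric non-negative $n\times n$ matrices with zero diagonal. Regions $X_1,\dots,X_n$ {\bf realize} it {\bf with distortion} $C\ge1$ if, for some $\lambda>0$ and all $a,b$,
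\[
\lambda m_{ab}\le\dm(X_a,X_b)\le C\lambda m_{ab},\qquad
\lambda h_{ab}\le d_H(X_a,X_b)\le C\lambda h_{ab}.
\]
The realization is {\bf exact} if this holds with $C=\lambda=1$. The table is {\bf consistent} if $h_{ac}\le h_{ab}+h_{bc}$ and $m_{ac}\le m_{ab}+h_{bc}$ for all $a,b,c$.
\end{definition}

In algorithmic statements, entries are square roots of integers. An algorithm \emph{separates} one class of tables from another if it always halts, accepts every table of the first class, and rejects every table of the second.

The following elementary proposition is our point of comparison. It uses Matou\v sek's theorem~\cite{Mat} that every $n$-point metric space embeds in $\R$ with distortion $O(n)$.

\begin{proposition}\label{prop:cons}
A table is realized exactly in some metric space if and only if it is consistent. Every consistent table of size $n$ is realized with distortion $O(n)$ by finite subsets of $\R$.
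\end{proposition}

\begin{proof}
Necessity follows from the triangle inequality. Let $(m,h)$ be consistent, so that $m\le h$. Let $S_0$ be $\{1,\dots,n\}$ with the pseudometric $h$. For each pair $a,b$, let $S_{ab}$ consist of two copies of $S_0$, where $c$ in the first copy is at distance $h_{ca}+m_{ab}+h_{bc'}\ge m_{cc'}$ from $c'$ in the second. Identify points at distance zero, and let $X_c$ be the set of copies of $c$.

In each of these spaces, $\dm\ge m$ and $d_H\le h$ entrywise. The matrix $h$ is attained in $S_0$, and the entry $m_{ab}$ in $S_{ab}$. If the spaces are placed far enough apart, their union realizes the table exactly. For the second claim, first map each space into $\R$ by a non-contracting $O(n)$-Lipschitz map, and then place the images far apart.
\end{proof}

The bound $O(n)$ therefore holds in every normed plane and, after scaling and rounding, in every digital plane.

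\begin{definition}[Network]
A {\bf network} is a finite set of variables with two symmetric relations, {\bf near} and {\bf far}. An {\bf $(\alpha,\beta)$-solution} assigns a region $X_c$ to each variable $c$, so that $d_H(X_c,X_{c'})\le\alpha$ for near pairs and $\dm(X_c,X_{c'})\ge\beta$ for far pairs.
\end{definition}

\subsection{Tiling problems}

A \emph{tile set} $\tau$ is a finite non-empty set with rules saying which tile may stand to the right of, or below, which other. We use two undecidable problems.
\begin{itemize}
\item Does $\tau$ tile $\Z^2$~\cite{Berger}? By compactness, it does if it tiles arbitrarily large squares.
\item Does $\tau$ admit a \emph{loop}, that is, a simple cycle of length at least four in the square grid, with a tile at each vertex, such that consecutive tiles obey the rules? See~\cite{Ebb,Kari}, and the statement in~\cite[Theorem~1]{AuB}.
\end{itemize}

\section{Near and far regions in planar spaces}\label{sec:planar}

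Our network has two parts. The first describes a triangular grid on a torus. Any solution yields a planar graph in which every vertex has neighbours of six prescribed kinds. This is an infinite analogue of the planar emulators of Fellows (see~\cite{CDHK}). Euler's formula and the usual F\o lner argument then produce large pieces of the triangular lattice. The second part consists of wires, each of which must follow one of several routes through the grid. The route encodes a tile. The rules are enforced by forbidding certain crossings, as in the weak realizations of~\cite{KLN}.

\subsection{The network of a tile set}

In this subsection distances are measured by $\|\cdot\|_\infty$. Fix $\tau=\{1,\dots,k\}$ and an integer $K\ge1$, and set
\[
P=10(k+1),\qquad M=3P,\qquad L=6K,\qquad \ell=4PL.
\]
Let $\Delta=\{\pm e_1,\pm e_2,\pm(e_1+e_2)\}$. Let $\Gamma$ be the triangular lattice on $\Z^2$, with straight edges from $u$ to $u+\delta$ for $\delta\in\Delta$, and let $T=\Gamma/M\Z^2$. Divide each edge of $\Gamma$ into $L$ equal steps. The division points, including the ends, are called \emph{sites}.

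For a tile $s$, let $R^1_s$ be the polygonal line through
\[
(0,10),\quad(0,10s),\quad(2P,10s),\quad(2P,10),
\]
and let $R^2_s$ be its image under the exchange of coordinates. For $z\in\Z^2$ and $j\in\{1,2\}$, the \emph{route} $R^j_s(z)$ is $Pz+R^j_s$. It has at most $\ell$ steps, and its two ends $a^j(z)$ and $b^j(z)$ do not depend on $s$. Its segment of length $2P$ is its \emph{long part}.

\begin{definition}[The network $\mathcal N(\tau,K)$]
The {\bf grid variables} are the sites modulo $M\Z^2$. The {\bf wire variables} are the tuples $(j,\zeta,s,i)$ with $j\in\{1,2\}$, $\zeta\in\Z^2/3\Z^2$, $s\in\tau$ and $0\le i\le\ell$. The {\bf wire} $(j,\zeta)$ is the sequence formed by the class of $a^j(z)$, then the variables $(j,\zeta,s,i)$ in lexicographic order of $(s,i)$, then the class of $b^j(z)$, where $z\in\zeta$.

The near pairs are the classes of consecutive sites on an edge, and the consecutive terms of a wire. The far pairs are:
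\begin{enumerate}
\item[(F1)] two grid variables whose classes are at distance at least $1/6$;
\item[(F2)] $(j,\zeta,s,i)$ and a grid variable whose class is at distance at least $1/6$ from all routes $R^j_s(z)$ with $z\in\zeta$;
\item[(F3)] $(1,\zeta,s,i)$ and $(2,\zeta',s',i')$, in each of the following cases:
\begin{itemize}
\item $\zeta'=\zeta$ and $s'\ne s$;
\item $\zeta'=\zeta+e_1$ and $s'$ may not stand to the right of $s$;
\item $\zeta'=\zeta-e_2$ and $s'$ may not stand below $s$.
\end{itemize}
\end{enumerate}
\end{definition}

The near relation connects all variables. The number of variables is at least $K$, and is $O(k^2K)$.

\begin{proposition}\label{prop:yes}
If $\tau$ tiles $\Z^2$, then $\mathcal N(\tau,K)$ has a $(1,K)$-solution in the chessboard plane.
\end{proposition}

\begin{proof}
Let $t$ be a tiling. Assign to each grid variable its class. Assign to $(j,\zeta,s,i)$ one point for each $z\in\zeta$. This point is $a^j(z)$ if $s<t(z)$, and $b^j(z)$ if $s>t(z)$. If $s=t(z)$, it is the site reached after $i$ steps along $R^j_s(z)$, stopping at the end.

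Near pairs are at Hausdorff distance at most $1/L$. Pairs of types (F1) and (F2) are at minimum distance at least $1/6$. For (F3), suppose that the point of $(1,\zeta,s,i)$ for $z$ and the point of $(2,\zeta',s',i')$ for $z'$ are at distance less than $1/6$. Modulo $P$, the ordinate of the first and the abscissa of the second lie in $[10,P-10]$. Hence both points are interior to long parts. It follows that $s=t(z)$, $s'=t(z')$ and $z'-z\in\{0,1\}\times\{0,-1\}$. These four vectors are distinct modulo $3$ and $t$ obeys the rules, so no case of (F3) applies.

It remains to multiply all coordinates by $L$.
\end{proof}

\subsection{Planar models}

For the converse we keep very little of the metric. A connected graph has \emph{subexponential growth} if the balls of radius $i$ about a fixed vertex have $e^{o(i)}$ vertices. Two sets of vertices \emph{touch} if they meet or are joined by an edge.

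\begin{definition}[Planar model]
A {\bf planar model} of a network consists of a connected planar graph $\Lambda$ of bounded degree and subexponential growth, an integer $q$, and a non-empty family of {\bf spots} for each variable. A spot is a non-empty connected set of at most $q$ vertices of $\Lambda$. We require that:
\begin{itemize}
\item if $c,c'$ are near, every spot of $c$ meets a spot of $c'$;
\item if $c,c'$ are far, no spot of $c$ touches a spot of $c'$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:model}
Let $\beta>\alpha>0$. Suppose that a network has an $(\alpha,\beta)$-solution in a normed plane, or in a connected planar graph of bounded degree and subexponential growth. Then it has a planar model.
\end{lemma}

\begin{proof}
In a normed plane, choose $\alpha'>\alpha$ and $\varepsilon>0$ with $\alpha'+5\varepsilon<\beta$. Let $\Lambda$ be the square grid spanned by two independent vectors of norm $\varepsilon$. Each $x\in X_c$ gives a spot of $c$, formed by the corners of the closed cells that meet the closed ball of radius $\alpha'/2$ about $x$. Points within $\alpha'$ of each other give spots that meet. Points at distance at least $\beta$ give spots at distance at least $\beta-\alpha'-4\varepsilon>\varepsilon$, which do not touch.

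In a graph, subdivide every edge once, and take the balls of radius $\lfloor\alpha\rfloor$ about the points of $X_c$. In the subdivided graph, near regions satisfy $d_H\le2\lfloor\alpha\rfloor$ and far regions satisfy $\dm\ge2\lfloor\alpha\rfloor+2$.
\end{proof}

From now on, fix a planar model of $\mathcal N(\tau,K)$. Given a sequence of variables in which consecutive terms are near, we can \emph{follow} it from any spot of its first term: we choose one spot for each further term, meeting the previous spot.

For a vertex $v$ of $T$, let $U_v$ be the union of the spots of the grid variables lying on the closed first thirds of the edges leaving $v$. For an edge $vw$ of $T$, let $W_{vw}$ be the union of the spots of the grid variables on its closed middle third. Let $Y$ be the union of all these sets.

First thirds at different vertices are at distance at least $1/3$. A middle third is at distance at least $1/6$ from every other edge. This is clear for parallel edges. For the others, note that edges lie on integer level lines of the forms $x$, $y$ and $x-y$, and that on a middle third the two non-constant forms stay at distance at least $1/3$ from $\Z$. By (F1), two of our sets with different indices can therefore touch only if they have the form $U_v$ and $W_{vw}$.

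Give each $p\in Y$ the \emph{label} $v$ for which $U_v$ is closest to $p$ in the induced graph $\Lambda[Y]$. Ties are broken by a fixed order on the vertices of $T$. A \emph{node} is a connected component of the set of vertices with a given label. A \emph{hole} is a connected component of $\Lambda\setminus Y$.

\begin{lemma}\label{lem:nodes}
Vertices of $U_v$ have label $v$, and vertices of $W_{vw}$ have label $v$ or $w$. Moreover, there is a constant $c_0$ such that, for every vertex $p$ of a node $A$ with label $v$, the ball of radius $c_0$ about $p$
\begin{enumerate}
\item contains a spot of the variable $v$ that is included in $A$;
\item meets, for each neighbour $w$ of $v$ in $T$, a node with label $w$ adjacent to $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
A path in $\Lambda[Y]$ can leave $W_{vw}$ only through $U_v\cup U_w$, which gives the first assertion.

By following the sites of an edge to one of its ends, we see that $p$ is at bounded distance in $\Lambda[Y]$ from some $U_{v'}$, and hence from $U_v$. Every vertex on a shortest path from $p$ to $U_v$ has label $v$, since a label preferred there would also be preferred at $p$. From the end of this path, follow the sites of the relevant first third back to $v$. These spots lie in $U_v$, hence in $A$. This proves 1.

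Next follow the sites from $v$ to $w$. These spots lie in $U_v\cup W_{vw}\cup U_w$ and contain a path from $A$ to $U_w$. The first vertex of that path outside $A$ has label $w$. This proves 2.
\end{proof}

\subsection{Large pieces of the triangular lattice}

\begin{lemma}\label{lem:flat}
For all integers $r,\rho\ge1$, there are a square $\Omega\subseteq\Z^2$ of side $2r$ and a map $\varphi$ from $\Omega$ to the nodes such that:
\begin{enumerate}
\item $\varphi(u)$ has label $u\bmod M$, and contains a spot $Q_u$ of this variable;
\item vertices adjacent in $\Gamma$ have adjacent images;
\item if a walk of length at most $\rho$ starts in one of these spots, and at some time is in $\varphi(u)$ with $u$ interior to $\Omega$, then its next vertex in $Y$, if any, lies in $\varphi(u')$ for some $u'$ equal or adjacent to $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda_i$ be the ball of radius $i$ about a fixed vertex of $Y$, and let $S_i$ be the set of nodes meeting it. Put $c=c_0+\rho$. Nodes are disjoint, so $|S_i|$ grows subexponentially. For every $\varepsilon>0$ we can thus choose $i$ with
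\[
\theta:=|S_{i+c}|-|S_i|\le\varepsilon|S_i|.
\]
The adjacency graph of the nodes and holes that meet $\Lambda_{i+c}$ is a finite minor of $\Lambda$. Draw it in the plane and erase the holes. This gives a simple plane graph $H$ on $S_{i+c}$. By Lemma~\ref{lem:nodes}, every node of $S_i$ has degree at least six in $H$. Add edges to obtain a plane triangulation $G$.

Call a node \emph{regular} if it belongs to $S_i$ and has degree six in $G$. The degrees in $G$ sum to $6|S_{i+c}|-12$. Hence at most $6\theta$ nodes of $S_i$ have degree greater than six, and at most $7\theta$ nodes of $G$ are irregular. By the same identity, the degrees of the irregular nodes sum to at most $42\theta$. A shortest path to the set of irregular nodes has only regular nodes before its end. So at most $42\theta\cdot6^{2r+3}$ nodes are within distance $2r+3$ of that set. For small $\varepsilon$, there is therefore a node $A_0$ whose ball of radius $2r+3$ in $G$ consists of regular nodes.

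Let $A$ be regular with label $v$. Its six edges belong to $H$, and it has exactly one neighbour with label $v+\delta$ for each $\delta\in\Delta$. Denote this neighbour by $A+\delta$. If the neighbours of $A$ are also regular, then $(A+\delta)+(-\delta)=A$, and the six triangles of $G$ at $A$ are faces of $H$. The neighbours then form a cycle in $H$, so their labels form a cycle in $T$. Since the neighbours of $v$ induce just a hexagon in $T$, we obtain
\[
(A+e_1)+e_2=A+(e_1+e_2)=(A+e_2)+e_1.
\]
Choose $u_0\in\Z^2$ representing the label of $A_0$, and let $\Omega=u_0+\{-r,\dots,r\}^2$. Define $\varphi(u)$ by making from $A_0$ the horizontal steps, and then the vertical steps, that lead from $u_0$ to $u$. The identities above give $\varphi(u+\delta)=\varphi(u)+\delta$ throughout $\Omega$. Choose $Q_u$ inside $\Lambda_{i+c_0}$ by Lemma~\ref{lem:nodes}. This proves 1 and 2.

A walk as in 3 stays in $\Lambda_{i+c}$. It goes from $\varphi(u)$ to its next vertex in $Y$ either directly or through a single hole. Such a hole was drawn in a face of $H$ incident with $\varphi(u)$. That face is one of the six triangles, and every node of $H$ adjacent to the hole is one of its corners. This proves 3.
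\end{proof}

\subsection{From wires to tiles}

\begin{proposition}\label{prop:no}
If $\mathcal N(\tau,K)$ has a planar model, then $\tau$ tiles $\Z^2$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:flat} with $\rho=qk(\ell+1)$ and $r$ large. Consider those $z\in\Z^2$ whose routes all lie in the square spanned by $\Omega$, at distance at least three from its boundary. As $r$ grows, they contain arbitrarily large squares. It suffices to assign tiles to them according to the rules.

\smallskip
\emph{Each wire chooses a route.} Let $\zeta$ be the class of $z$, and follow the wire $(1,\zeta)$ from $Q_{a^1(z)}$. Passing in order through the spots of its wire variables, we obtain a walk of length at most $\rho$ from $Q_{a^1(z)}$ to a vertex with label $b^1(z)\bmod M$. Each position of the walk lies in a chosen spot of some $(1,\zeta,s,i)$. Call $s$ the \emph{stage} of this position. Stages do not decrease along the walk.

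By Lemma~\ref{lem:flat}(3), the successive positions in $Y$ lie in nodes $\varphi(u_1),\varphi(u_2),\dots$, where $u_1=a^1(z)$ and consecutive terms are equal or adjacent. This holds as long as the terms remain interior to $\Omega$. Call this sequence the \emph{trace}. We claim that a term $u$ of stage $s$ lies on $R^1_s(z)$, which also shows that the trace does remain interior.

The position giving $u$ lies in a spot of some grid variable. By (F2), the class of that variable is at distance less than $1/6$ from the routes $R^1_s(z')$, $z'\in\zeta$. By Lemma~\ref{lem:nodes}, it is at distance at most $2/3$ from $u$. The union of these routes is invariant under $M\Z^2$, so $u$ is at distance less than $1$ from one of them. Being an integer point, $u$ lies on it. For $z'\in\zeta\setminus\{z\}$, this route is at distance at least $P$ from all the routes $R^1_{s'}(z)$, one of which contains the previous term. Thus $z'=z$, and the claim follows by induction.

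The trace ends at $b^1(z)$, the only point of these routes in its class modulo $M$. Use coordinates with origin $Pz$. Cut the walk at the last term of abscissa $1$, and at the first later term of abscissa $2P-1$. On this portion, a term of stage $s$ has ordinate $10s$. Ordinates change by at most one, so all these terms have the same stage, which we call $t^1(z)$. By monotonicity, the intervening positions in holes have this stage too.

We have obtained a walk in the spots of the variables $(1,\zeta,t^1(z),\cdot)$, whose trace runs along the long part of $R^1_{t^1(z)}(z)$ from its second vertex to its last but one. Define $t^2(z)$ and a second walk in the same way from the wire $(2,\zeta)$.

\smallskip
\emph{Crossing wires meet.} Let $z'-z\in\{0,e_1,-e_2\}$. The long parts of $R^1_{t^1(z)}(z)$ and $R^2_{t^2(z')}(z')$ cross at a lattice point $x$, at distance at least ten from their ends. The first walk has a portion from $\varphi(x-e_1)$ to $\varphi(x+e_1)$ whose interior lies in $\varphi(x)$ and in holes. The second has a similar portion from $\varphi(x-e_2)$ to $\varphi(x+e_2)$.

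Suppose that the two walks are disjoint. The nodes $\varphi(u)$ with $\|u-x\|_\infty\le2$ are distinct, because their labels are. Split the ring $\|u-x\|_\infty=1$ into four arcs, each containing one of the points $x\pm e_1$, $x\pm e_2$. The images of these arcs and of the ring $\|u-x\|_\infty=2$ are five disjoint connected subsets of $\Lambda$. The outer ring is adjacent to each arc, and consecutive arcs are adjacent. Opposite arcs are joined by the two portions, whose interiors avoid all five sets. This gives a $K_5$ minor in $\Lambda$, which is impossible.

So the two walks share a vertex, and no case of (F3) applies to $t^1(z)$ and $t^2(z')$. Taking $z'=z$ gives $t^1=t^2$. The other two choices of $z'$ show that this map obeys the rules of $\tau$.
\end{proof}

\subsection{Undecidability and inapproximability}

Propositions~\ref{prop:yes} and~\ref{prop:no}, with Lemma~\ref{lem:model}, give the following result.

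\begin{theorem}\label{thm:net}
From a tile set $\tau$ and an integer $K\ge1$, one can compute a network with $O(|\tau|^2K)$ variables such that:
\begin{enumerate}
\item if $\tau$ tiles $\Z^2$, it has a $(1,K)$-solution in the chessboard plane;
\item otherwise, it has no $(\alpha,\beta)$-solution with $\beta>\alpha>0$ in any normed plane, nor in any connected planar graph of bounded degree and subexponential growth.
\end{enumerate}
\end{theorem}

The size of the network is linear in $K$. This is what allows us to match Proposition~\ref{prop:cons}.

\begin{theorem}[Inapproximability]\label{thm:approx}
Let $S$ be the Euclidean plane or a digital plane, with unbounded regions allowed. Let $f$ be a computable function on the positive integers, with positive integer values, such that $f(n)=o(n)$. No algorithm separates the tables realized exactly in $S$ from the consistent tables that have no realization in $S$ with distortion $f(n)$, where $n$ is the size of the table.
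\end{theorem}

\begin{proof}
Fix an integer $\kappa$ with $\kappa^{-1}\|x-y\|_\infty\le d(x,y)\le\kappa\|x-y\|_\infty$ on $S$. Given $\tau$, search for $K$ such that $\kappa^4f(n)<K$, where $n$ is the number of variables of $\mathcal N(\tau,K)$. The search ends because $K\le n=O(|\tau|^2K)$.

List the finitely many consistent tables on these variables whose entries are square roots of integers and are at most $\kappa n$, with $h\le\kappa$ on near pairs and $m\ge K/\kappa$ on far pairs.

If $\tau$ tiles $\Z^2$, the table in $S$ of the solution from Proposition~\ref{prop:yes} is on the list. Indeed, its regions lie in $\Z^2$ and the near relation connects all variables. Conversely, suppose that a listed table is realized with distortion $f(n)$ at scale $\lambda$. In $(\R^2,\|\cdot\|_\infty)$, this realization is an $(\alpha,\beta)$-solution with
\[
\alpha=\kappa^2f(n)\lambda<\lambda K/\kappa^2=\beta,
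\]
so $\tau$ tiles $\Z^2$. A separating algorithm would therefore accept some listed table if and only if $\tau$ tiles $\Z^2$.
\end{proof}

\section{The case of bounded regions}\label{sec:bounded}

The solutions in Proposition~\ref{prop:yes} are unbounded. For bounded regions we encode loops instead of tilings, and we use exact distances to obtain rigidity.

\subsection{Systems of small dilations}

\begin{definition}[System]
A {\bf system} has finitely many variables $S_c$, ranging over the finite non-empty subsets of $\Z^2$, and constraints of two kinds:
\begin{itemize}
\item {\bf links} $(c,c',A)$, with $c\ne c'$ and $\emptyset\ne A\subseteq\{-1,0,1\}^2$, which require the inclusions of Minkowski sums $S_c\subseteq S_{c'}+(-A)$ and $S_{c'}\subseteq S_c+A$;
\item {\bf exclusions} $S_c\cap S_{c'}=\emptyset$.
\end{itemize}
The links must connect all variables. A solution is {\bf $R$-sparse} if distinct points of each $S_c$ are at chessboard distance at least $R$.
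\end{definition}

\begin{proposition}\label{prop:sys}
From a tile set $\tau$ and an integer $R\ge1$, one can compute a system that has an $R$-sparse solution if $\tau$ admits a loop, and no solution otherwise.
\end{proposition}

\begin{proof}
A \emph{symbol} $s$ consists of a tile, a direction $\delta_s\in\{\pm e_1,\pm e_2\}$ and a parity bit. For a direction $\delta$, call $(s,\delta,s')$ \emph{forbidden} if $s$ and $s'$ have the same bit. Call it forbidden also when $\delta=\delta_s$ and either $\delta_{s'}=-\delta$, or the tile of $s'$ may not stand in direction $\delta$ from that of $s$.

A \emph{configuration} is a map $t$ from a finite non-empty set $\Omega\subseteq\Z^2$ to the symbols, such that $\Omega$ is closed under $z\mapsto z+\delta_{t(z)}$ and no triple $(t(z),\delta,t(z+\delta))$ is forbidden. An oriented loop gives a configuration, with bits alternating as on a chessboard. Conversely, the successor map of a configuration has a cycle, and this cycle is a loop.

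Number the symbols $1,\dots,k$, and set
\[
o_s=5(s,s^2),\qquad\omega=5k^2,\qquad J=10\omega+2R.
\]
A non-zero difference $o_{s'}-o_s$ determines $s$ and $s'$. With auxiliary variables, chains of links with $A=\{-1,0,1\}^2$ express upper bounds on the chessboard Hausdorff distance. Chains of links with one-point sets $A$ express translations. We may thus impose the following on variables $Z,T_0,\dots,T_J$, where $w$ ranges over the integer vectors with $\|w\|_\infty\le2J$:
\begin{enumerate}
\item $d_H(Z,T_0)\le\omega$, $d_H(T_J,Z)\le\omega$, and $d_H(T_i,T_{i+1})\le1$ for $i<J$;
\item $(Z+w)\cap Z=\emptyset$ if $w\not\equiv0\pmod J$;
\item $(Z+w)\cap T_i=\emptyset$ if $w\not\equiv o_s+i\delta_s\pmod J$ for all $s$;
\item $(T_0+J\delta+o_{s'}-o_s)\cap T_0=\emptyset$ if $(s,\delta,s')$ is forbidden.
\end{enumerate}

Given the configuration $t$ of a loop, set
\[
Z=J\Omega,\qquad T_i=\{Jz+o_{t(z)}+i\delta_{t(z)}:z\in\Omega\}.
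\]
Conditions 1--3 hold. A violation of 4 would give $z,z+\delta\in\Omega$ with $o_{t(z+\delta)}-o_{t(z)}=o_{s'}-o_s$. The left side is non-zero by parity, so the forbidden triple would occur in $t$.

The points $z+(i/J)\delta_{t(z)}$ lie on distinct edges of the loop. Disjoint edges are at distance at least $1$. On consecutive edges, the two points are at distances $i/J$ and $1-i/J$ from the common vertex, and hence at least $1/2$ apart. So distinct points of $T_i$ are at distance at least $J/2-\omega\ge R$. The auxiliary sets are translates of $Z$ or $T_0$, or can be chosen with one point within $\omega$ of each point of $Z$. The solution is therefore $R$-sparse.

Conversely, take any solution and translate it so that $0\in Z$. Let $\Omega=\{z\in\Z^2:Jz\in Z\}$. For $z\in\Omega$, choose $p_0\in T_0$ within $\omega$ of $Jz$, and then successively $p_{i+1}\in T_{i+1}$ within $1$ of $p_i$. By 3, we have $p_0=Jz+o_s$ for some $s$. Set $t(z)=s$.

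We show by induction that $p_i=Jz+o_s+i\delta_s$. If this holds for $i$, the vector $y=p_{i+1}-Jz-o_s-(i+1)\delta_s$ has norm at most $2$. By 3, for some $s'$,
\[
y\equiv o_{s'}-o_s+(i+1)(\delta_{s'}-\delta_s)\pmod J.
\]
Among the two coordinates, their sum and their difference, some form $\psi$ vanishes on $\delta_{s'}-\delta_s$. We have $|\psi(y)|\le4$, whereas $5\le|\psi(o_{s'}-o_s)|\le2\omega$ if $s'\ne s$. Hence $s'=s$, and then $y=0$.

Thus $p_J=J(z+\delta_s)+o_s$. By 1, some point of $Z$ is within $\omega$ of $p_J$, and by 2 this point is $J(z+\delta_s)$. So $\Omega$ is closed under successors. By 4, $t$ is a configuration.
\end{proof}

\subsection{From systems to tables}

\begin{theorem}[Bounded regions]\label{thm:bounded}
Let $S$ be the Euclidean space $\R^\nu$ with $\nu\ge2$, or the chessboard plane. No algorithm separates the tables realized exactly in $S$ by finite sets of integer points from the tables that have no exact realization by bounded regions of $S$.
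\end{theorem}

\begin{proof}
We first treat $\R^\nu$, regarding $\Z^2$ as a subset of $\Z^\nu$. Take the system of Proposition~\ref{prop:sys} with $R=8\nu$. With each link $(c,c',A)$, include the equivalent link $(c',c,-A)$. Let $F=\{-20,\dots,20\}^\nu$ and $F_0=\{0,2e_1,\dots,2e_\nu\}$. Introduce regions $X_{c,w}$ for $w\in F$, subject to:
\begin{enumerate}
\item[(E1)] $d_H(X_{c,0},X_{c,w})\le|w|$ and $\dm(X_{c,w},X_{c,w'})\ge|w-w'|$;
\item[(E2)] for each link $(c,c',A)$, $d_H(X_{c,0},X_{c',0})\le15$ and
\[
\dm(X_{c,w},X_{c',u})\ge d(w,10A+u)\qquad(w\in F,\ u\in F_0);
\]
\item[(E3)] for each exclusion, $\dm(X_{c,0},X_{c',0})\ge1$.
\end{enumerate}

Given an $R$-sparse solution of the system, set $X_{c,w}=10S_c+w$. The Hausdorff bounds and (E3) are immediate. The two points compared in a lower bound of (E1) have the form $10p+w$ and $10p'+w'$ with $p,p'\in S_c$. In (E2), they have the form $10p+w$ and $10p'+10a+u$ with $p,p'\in S_c$ and $a\in A$. If $p=p'$, the bound holds by definition. Otherwise it holds because $|10p-10p'|\ge80\nu$, while $|w-w'|$ and $|10a+u-w|$ are at most $40\nu$.

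Conversely, let bounded regions satisfy (E1)--(E3). Passing to closures, we may assume that they are compact. A \emph{placement} of $c$ is an isometry $g$ of $S$ such that $g(w)\in X_{c,w}$ for all $w\in F$.

\smallskip
\emph{Every $x\in X_{c,0}$ equals $g(0)$ for some placement $g$ of $c$.} This is the standard rigidity case of Kirszbraun's theorem (compare~\cite[Section~2]{LPZ}). By (E1), we can choose $x+y_w\in X_{c,w}$ with $|y_w|=|w|$. Then $|y_w-y_{w'}|\ge|w-w'|$, so $\langle y_w,y_{w'}\rangle\le\langle w,w'\rangle$. Summing over all pairs gives
\[
0\le\Big|\sum_{w\in F}y_w\Big|^2\le\Big|\sum_{w\in F}w\Big|^2=0.
\]
All these inequalities are thus equalities, and $w\mapsto x+y_w$ extends to an isometry.

\smallskip
\emph{If $(c,c',A)$ is a link and $g$ is a placement of $c$, then $w\mapsto g(w+10a)$ is a placement of $c'$ for some $a\in A$.} Choose a placement $g'$ of $c'$ with $|g'(0)-g(0)|\le15$. For $u\in F_0$, put $y=g^{-1}g'(u)$. Then $|y|\le17$, and (E2) gives
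\begin{equation}\label{eq:trap}
|y-w|\ge d(w,10A+u)\quad\text{for all }w\in F.
\end{equation}
Let $w$ be a point nearest to $y$ among those with odd integer coordinates. Then $w\in F$ and $|y-w|\le\sqrt\nu$, with equality only if $y\in2\Z^\nu$. Since $10A+u\subseteq2\Z^\nu$, \eqref{eq:trap} forces equality. So $y\in F$, and taking $w=y$ gives $y=10a_u+u$ for some $a_u\in A$. As $g^{-1}g'$ is an isometry, $|10(a_u-a_0)+u|=|u|$, whence $a_u=a_0$. Therefore $g^{-1}g'$ is the translation by $10a_0$.

\smallskip
Now fix a placement $g_0$ of some variable. Let $S_c$ be the set of $p\in\Z^2$ such that $w\mapsto g_0(w+10p)$ is a placement of $c$. These sets are finite, because the regions are bounded. They satisfy the links by the last claim, and are therefore all non-empty. They satisfy the exclusions by (E3). Hence $\tau$ admits a loop.

In the chessboard plane, use the same constraints with $\nu=2$ and the norm $\|\cdot\|_\infty$. The map $w\mapsto y_w$ is now a non-contracting map from the finite set $F$ to itself. It is a bijection and preserves the sum of all distances, so it is an isometry of $F$. Such an isometry permutes the corners, which are the points with three neighbours. It preserves pairs of opposite corners, which are those joined by a unique geodesic. Since a point of $F$ is determined by its distances to the corners, the map is a symmetry of the square, and placements exist as before. In~\eqref{eq:trap}, $y$ already belongs to $F$. The rest of the argument is unchanged.

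Finally, the Hausdorff constraints connect all the regions, which gives a computable bound on every entry of their table. List the finitely many tables within this bound that satisfy (E1)--(E3) and whose entries are square roots of integers. If $\tau$ admits a loop, one of them is realized exactly by finite sets of integer points. Otherwise, none is realized exactly by bounded regions. A separating algorithm would thus decide the loop problem.
\end{proof}

\section{Applications to qualitative spatial reasoning}\label{sec:appl}

\subsection{Two qualitative relations}

\begin{corollary}\label{cor:two}
Let variables range over arbitrary non-empty sets.
\begin{enumerate}
\item In each normed plane, and for each fixed $\beta>\alpha>0$, it is undecidable whether a network has an $(\alpha,\beta)$-solution.
\item In $\Z^2$, with $D$ the dilation by the $3\times3$ square, satisfiability is undecidable for conjunctions of constraints $X\subseteq D(Y)$ and $D(X)\cap Y=\emptyset$.
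\end{enumerate}
\end{corollary}

\begin{proof}
For 1, scale $\Z^2$ so that chessboard steps have norm at most $\alpha$. Fix $K$ so large that chessboard distance at least $K$ gives norm at least $\beta$, and apply Theorem~\ref{thm:net}. For 2, use that theorem with $K=2$, together with~\eqref{eq:dil}.
\end{proof}

Thus the distance formulas of~\cite{AB} are undecidable over the chessboard plane even with a single dilation step and with propositional variables as the only regions.

In the logics LNFS and LBPT of~\cite{DA16}, a tolerance $\sigma>0$ is fixed. The relation $\mathit{BEQ}(X,Y)$ says that each point of either set is within $\sigma$ of a point of the other. The relation $\mathit{FAR}(X,Y)$ says that all distances between the two sets exceed $4\sigma$.

\begin{corollary}
Over arbitrary non-empty subsets of the Euclidean plane, satisfiability in LNFS and in LBPT is undecidable, already for conjunctions of $\mathit{BEQ}$ and $\mathit{FAR}$ statements.
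\end{corollary}

\begin{proof}
In $\mathcal N(\tau,6)$, read near as $\mathit{BEQ}$ and far as $\mathit{FAR}$. A model is a $(\sigma,4\sigma)$-solution, so its existence implies that $\tau$ tiles $\Z^2$. Conversely, the solution of Proposition~\ref{prop:yes}, scaled by $\sigma/\sqrt2$, is a model because $6/\sqrt2>4$.
\end{proof}

\subsection{Size of scenes and entailment systems}

\begin{corollary}
Let $\nu\ge2$.
\begin{enumerate}
\item For tables realized exactly by finite subsets of $\R^\nu$, no computable function of the table bounds the least number of points needed.
\item The tables with no exact realization by bounded regions of $\R^\nu$ are not recursively enumerable. Hence no effective entailment system refutes precisely these tables.
\end{enumerate}
\end{corollary}

\begin{proof}
The existence of an exact realization with at most a given number of points is a first-order statement over the real field, and is decidable~\cite{Tarski}. A computable bound would thus contradict Theorem~\ref{thm:bounded}.

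For 2, recall that $\tau$ admits no loop if and only if none of the tables listed in the proof of that theorem has a bounded exact realization. An enumeration of such tables would give an enumeration of the tile sets without loops. Tile sets with loops are also enumerable, so the loop problem would be decidable.
\end{proof}

\section{Conclusion}

Two triangle inequalities describe the tables of minimum and Hausdorff distances in arbitrary metric spaces. In the plane they guarantee distortion $O(n)$. When regions may be unbounded, no algorithm approximates the least distortion within a computable factor of smaller order. For bounded regions, the exact problem is undecidable as well.

Several questions are left open. Section~\ref{sec:bounded} relies on exact distances, and we do not know whether approximation is also undecidable for bounded regions. Section~\ref{sec:planar} relies on planarity, and says nothing about approximation in dimension three. Finally, our reductions allow $m\ne h$. It would be interesting to know whether one can decide if a finite metric space is realized by pairwise equidistant regions of the plane, which is the case $m=h$.

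\end{document}
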